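# Multiplier jumps, duality gaps and the rigidity of the $p$-th power Lagrangian in nonconvex quadratic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Luo [*A note on the existence of saddle points of $p$-th power Lagrangian for constrained nonconvex optimization*, Optimization (2012)] obtained global saddle points when all global solutions share a Lagrange multiplier, and left open the case of different multipliers. We study that case for quadratic programs on $\mathbb R^n$ with any number of quadratic inequality constraints. We assume that some nonnegative combination of the Hessians is positive definite, and we let the right-hand side vary. The classical duality gap, measured by a common shift of the objective and the constraints, is bounded linearly by the largest distance between normalized Fritz John multipliers of tied solutions. The gap vanishes for all right-hand sides if and only if the extended image is Clarke regular. It follows that either the classical Lagrangian has no gap at all, or the worst gap of the $p$-th power Lagrangian on some bounded set of right-hand sides is at least of order $1/p$. For ellipsoidal constraints, under a nondegeneracy condition, the common-multiplier hypothesis holds for all strictly feasible right-hand sides exactly when the classical Lagrangian has a saddle point for all of them.

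**Keywords:** nonconvex quadratic optimization; $p$-th power Lagrangian functions; saddle points; multiple global solutions; hidden convexity

**AMS Subject Classifications:** 90C20; 90C26; 90C46

## 1. Introduction

This article concerns the family of problems

$$(P_b)\qquad \min f(x)\quad\text{s.t. } g_i(x)\le b_i,\ \ i=1,\dots,m,\quad x\in X,$$

where $X\subseteq\mathbb R^n$ is closed and $b$ varies. Put $q=(q_0,\dots,q_m)=(f,g_1,\dots,g_m)$. Let $v(b)$ be the optimal value, equal to $+\infty$ if $(P_b)$ is infeasible, and let
$$d(b)=\sup_{\mu\ge0}\inf_{x\in X}\{f(x)+\mu^T(g(x)-b)\}$$
be the classical dual value. Li [14] and Xu [20] proposed to remove the gap $v-d$ by raising the data to a power. Their Lagrangians are

$$L_1(x,\mu,p)=\theta_0(f(x))^p+\sum_{i=1}^m\mu_i\big[\theta_i(g_i(x))^p-\theta_i(b_i)^p\big],$$

$$L_2(x,\mu,p)=f(x)+\sum_{i=1}^m\mu_i\big[\theta_i(g_i(x))^p-\theta_i(b_i)^p\big].$$

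Here $\theta_i(t)=e^t$ makes the data positive. If $\inf_Xq_i>0$, one may take $\theta_i(t)=t$ instead, and then only $b_i>0$ is considered.

Li and Sun [15] obtained global saddle points for large $p$ under second-order conditions, with $X$ compact and the global solution unique. Wu and Luo [19] relaxed compactness and allowed several solutions, provided that they share a multiplier. They asked what happens when the multipliers differ. Dolgopolik [7] later reduced the existence of global saddle points to a local question for a large class of augmented Lagrangians. All these results treat one right-hand side at a time. Since a common multiplier is necessary for a saddle point, two questions remain. How restrictive is this hypothesis, and what does the discrepancy between the multipliers measure?

For quadratic data, $d$ is the Shor semidefinite bound, and its exactness for all $b$ is governed by the convexity of the extended image
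$$C=q(X)+\mathbb R^{m+1}_+ .$$
The classical convexity theorems cover two or three functions; see [17]. For more functions, the known criteria examine the global minimizers of the Lagrangian or the multipliers that make it convex. They use constant multiplicity of the least eigenvalue [11], convexity of the exposed parts of the image [9], or faces of the cone of convexifying multipliers [18]. The closest work in spirit is [3], where convexity follows from a continuous selection of minimizers of the Lagrangian. Gap estimates of Shapley–Folkman type rely on separable structure; see [6]. To our knowledge, it has not been shown that a local regularity property of $C$ forces convexity, or that the multipliers of tied solutions control the gap.

Our aim is to prove both statements. Let $X=\mathbb R^n$, let the data be quadratic, and let some nonnegative combination of the Hessians be positive definite.

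* The classical gap is at most $K(n,m)\,J$ times an explicit scale factor. Here $J$ is the largest distance between normalized Fritz John multipliers attached to one boundary point of $C$ (Theorem 2.6).
* The set $C$ is convex as soon as it is Clarke regular, and hence as soon as it can be convexified locally by smooth transformations. If $C$ is not convex, the worst gap of $L_1$ or $L_2$ on some bounded set of right-hand sides is at least $c/p$ for all large $p$ (Theorem 2.8).
* For ellipsoidal constraints with nondegenerate multipliers, the hypothesis of a common multiplier holds for all strictly feasible $b$ only when no power transformation is needed (Corollary 2.10).

These statements concern the whole family $(P_b)$. For an individual $b$, the $p$-th power can close a positive gap.

The proof draws on Kuiper's notion of a tight map [13], on stratified Morse theory [10], on the generic sharpness of semialgebraic functions normal to their strata [8], and on Chang's deformation argument [4]. Lemma 2.5 is a quantitative relative of Aumann's topological characterization of convex sets [1]. The main new step is to lift the local topology of $C$ to the space of $x$, where the symmetry of quadratic forms makes it trivial modulo 2. The solutions need not be unique or admit a continuous selection.

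## 2. Main results

Homology is singular and reduced, with coefficients in $\mathbb Z_2$. A set is *acyclic* if each of its cycles bounds in it. We use standard facts on homology [16], on semialgebraic sets [12] and on Clarke derivatives [5].

Let $\mathbf 1=(1,\dots,1)^T\in\mathbb R^{m+1}$, and put
$$\mathcal A=\{\lambda:\mathbf 1^T\lambda=1\},\qquad \Delta=\{\lambda\in\mathcal A:\lambda\ge0\},\qquad \Delta_+=\{\lambda\in\mathcal A:\lambda>0\}.$$
Let $\pi$ be the orthogonal projection onto $\Pi=\mathbf 1^\perp$. Define
$$X(\lambda,c)=\{x\in X:\lambda^Tq(x)<c\},\qquad C(\lambda,c)=\{y\in C:\lambda^Ty<c\}.$$

Call $\lambda\in\Delta_+$ *tight* if the following holds for every $c$: whenever a cycle of $X(\lambda,c)$ bounds in $X$, its image under $q$ bounds in $C(\lambda,c)$. This is weaker than Kuiper's condition, which asks the cycle to bound already in $X(\lambda,c)$. We work under either of two assumptions.

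**Assumption 2.1** $X=\mathbb R^n$, each $q_i$ is a polynomial of degree at most two, and $H(\lambda)=\sum_{i=0}^m\lambda_i\nabla^2q_i$ is positive definite for some $\lambda\in\Delta$.

**Assumption 2.2** $X$ is nonempty, closed and semialgebraic, and $q$ is continuous and semialgebraic. Every $\lambda\in\Delta_+$ is tight, and for each such $\lambda$ the sets $\{x\in X:\lambda^Tq(x)\le c\}$ are compact.

**Lemma 2.3**

(a) *Under Assumption 2.1, every $\lambda\in\Delta_+$ with $\det H(\lambda)\ne0$ is tight.*

(b) *Let $h,q_0,\dots,q_m$ be quadratic forms and let $X=\{h=1\}\neq\emptyset$. If $h$ is positive definite, or if all $q_i$ are, then Assumption 2.2 holds.*

**Proof** An even map defined on a sphere factors through the double covering of projective space. It therefore induces zero in reduced $\mathbb Z_2$-homology.

(a) Write $\lambda^Tq(x^0+\xi)=c_0+\frac12\xi^TH(\lambda)\xi$. If $c>c_0$, then $X(\lambda,c)$ is star-shaped and there is nothing to prove.

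Let $c\le c_0$, and let $E$ be the span of the eigenvectors of $H(\lambda)$ with negative eigenvalues. If $E=\{0\}$, then $X(\lambda,c)$ is empty. Otherwise, shrink the component of $\xi$ orthogonal to $E$ and then move radially. For any large $R$, this deforms $X(\lambda,c)$ within itself onto the sphere $\{x^0+R\xi:\xi\in E,\ \|\xi\|=1\}$. The componentwise maximum
$$e(\xi)=\max\{q(x^0+R\xi),\,q(x^0-R\xi)\}$$
is even, and it exceeds $q(x^0+R\xi)$ by $O(R)$. Meanwhile $\lambda^Tq(x^0+R\xi)$ tends to $-\infty$ quadratically in $R$. Hence, for large $R$, the segment from $q(x^0+R\xi)$ to $e(\xi)$ lies in $C(\lambda,c)$. So on this sphere $q$ is homotopic in $C(\lambda,c)$ to an even map.

(b) Compactness is clear. If $X(\lambda,c)$ is nonempty, radial projection identifies it with $\{\xi:\|\xi\|=1,\ (\lambda^Tq-ch)(\xi)<0\}$, because $h>0$ on this set in both cases. This set deformation retracts onto the unit sphere of a subspace, and the map induced by $q$ on that sphere is even. ∎

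Under either assumption we can fix $\lambda^0\in\Delta_+$, $\alpha>0$ and $\beta\in\mathbb R$ such that $\lambda^{0T}q$ has compact sublevel sets on $X$ and
$$\lambda\in\Delta_+\ \text{ and }\ \inf_X\lambda^Tq\ge-\beta\qquad\text{whenever }\lambda\in\mathcal A,\ \|\lambda-\lambda^0\|\le\alpha. \tag{1}$$
In particular, $C$ is closed and equals the epigraph of $v$.

Since $v$ may be discontinuous, we measure the gap in the direction $\mathbf 1$. For $u\in\mathbb R^{m+1}$ put
$$\phi(u)=\min_{x\in X}\max_{0\le i\le m}\{q_i(x)-u_i\},\qquad \hat\phi(u)=\sup_{\lambda\in\Delta}\inf_{x\in X}\lambda^T(q(x)-u). \tag{2}$$
The function $\phi$ is Lipschitz, semialgebraic and nonincreasing, and $\phi(u+t\mathbf 1)=\phi(u)-t$. We have $C=\{\phi\le0\}$, and $y(u)=u+\phi(u)\mathbf 1$ runs over the boundary of $C$. The minimizers in (2), called the *solutions at $u$*, are the points $x\in X$ with $q(x)\le y(u)$. Moreover,
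$$\hat\phi(t,b)>0\ \Longrightarrow\ d(b)>t. \tag{3}$$
Indeed, a vector $\lambda$ giving a positive value in (2) can be moved slightly towards $\lambda^0$, so that $\lambda_0>0$, and then divided by $\lambda_0$.

For $\lambda\in\mathcal A$ let $\psi_\lambda(u)=\phi(u)+\lambda^Tu=\lambda^Ty(u)$. This function depends only on $\pi u$. By (1), the scale factor
$$\rho(u)=\frac{\psi_{\lambda^0}(u)+\beta}{\alpha}\qquad\text{satisfies}\qquad \rho(u)\ge\|\pi u\|. \tag{4}$$

The directional derivative $\phi'$ exists because $\phi$ is Lipschitz and semialgebraic. Let $\phi^\circ$ be the Clarke derivative, let $\partial\phi$ be the Clarke subdifferential, and put $G(u)=-\partial\phi(u)\subseteq\Delta$. Define
$$\kappa=\sup\{\phi^\circ(u;w)-\phi'(u;w):u\in\mathbb R^{m+1},\ \|w\|=1\}.$$
Thus $\kappa=0$ means that $\phi$, or equivalently $C$, is Clarke regular everywhere. The difference $\phi^\circ-\phi'$ depends on $w$ only through $\pi w$. Hence
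$$\phi'(u;w)\ge-\lambda^Tw-\kappa\|\pi w\|\qquad\text{for all }\lambda\in G(u),\ w\in\mathbb R^{m+1}. \tag{5}$$

Under Assumption 2.1, let $\Lambda(u)$ be the set of normalized Fritz John multipliers of all solutions at $u$. These are the $\lambda\in\Delta$ with $\lambda^TDq(x)=0$ and $\lambda^T(y(u)-q(x))=0$ for some solution $x$ at $u$. Put
$$J=\sup_u\operatorname{diam}\Lambda(u).$$

We need the projection formula of Bolte, Daniilidis, Lewis and Shiota [2, Corollary 9].

**Theorem 2.4** *Let $F$ be a locally Lipschitz semialgebraic function on a Euclidean space. The space has a finite partition into semialgebraic $C^2$ submanifolds $S$ such that $F|_S$ is $C^2$ and, for $u\in S$, every Clarke subgradient of $F$ at $u$ has tangential component $\nabla(F|_S)(u)$.*

This property is inherited by finer partitions of the same kind. The next lemma turns topological information into a gap estimate.

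**Lemma 2.5** *Let $\chi:\mathbb R^m\to\mathbb R$ be Lipschitz, with $\chi(w)\ge\alpha\|w\|$ for all $w$. Suppose that every closed ball of radius $\delta>0$ contains a point $\nu$ for which all the sets $\{w:\chi(w)-\nu^Tw<c\}$, $c\in\mathbb R$, are acyclic. Then*
$$\sup_\nu\inf_w\{\chi(w)-\nu^Tw\}\ge(1-3m\delta/\alpha)\,\chi(0).$$

**Proof** Put $\tau=\delta/\alpha$ and $c=(1-3m\tau)\chi(0)$. Suppose that the left side, which is nonnegative, is less than $c$. Then $3m\tau<1$, and the sets
$$A_t(\nu)=\{w:(1-t)\chi(w)-\nu^Tw<c\},\qquad 0\le t\le3m\tau,$$
are nonempty and omit the origin. They have two further properties:

* $A_t(\nu)\subseteq A_{t+\tau}(\nu')$ if $\|\nu-\nu'\|\le\delta$, because $\tau\chi(w)\ge\delta\|w\|$.
* For all $t$ and $\nu$, the set $A_t(\nu')$ is acyclic for some $\nu'$ within $\delta$ of $\nu$. To see this, apply the hypothesis at $\nu/(1-t)$.

Let $\ell$ be a Lipschitz constant of $\chi$. Take a cube $Q$ centred at $0$ with $\|\nu\|>\ell+\delta$ on $\partial Q$. Triangulate it with mesh at most $\delta$, and choose a point $\nu_\sigma$ in each simplex $\sigma$.

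We construct a chain map $\Gamma$ that sends each $j$-simplex $\sigma$ to a singular chain in $A_{3j\tau}(\nu_\sigma)$. A vertex $\nu$ goes to any point of $A_0(\nu)$. For $j\ge1$, the cycle $\Gamma(\partial\sigma)$ lies in
$$A_{(3j-2)\tau}(\nu_\sigma)\subseteq A_{(3j-1)\tau}(\nu')\subseteq A_{3j\tau}(\nu_\sigma),$$
where $\nu'$ is chosen to make the middle set acyclic. So this cycle bounds a chain $\Gamma(\sigma)$ as required. Consequently $\Gamma(\partial Q)$ bounds in $\mathbb R^m\setminus\{0\}$.

For $\sigma\subseteq\partial Q$ let
$$U_\sigma=\{w:\nu^Tw+\ell\|w\|>0\ \text{ for some }\nu\in\sigma\}\subseteq\mathbb R^m\setminus\{0\}.$$
These sets increase with $\sigma$, and $U_\sigma$ contains $\sigma$. It also contains $\Gamma(\sigma)$, since $(1-t)\chi(w)\ge c-\ell\|w\|$. It is star-shaped about $\nu_\sigma$, since $\nu^T\nu_\sigma>\ell\|\nu_\sigma\|$ for all $\nu\in\sigma$. By the acyclic carrier theorem, $\Gamma(\partial Q)$ is homologous to $\partial Q$ in $\mathbb R^m\setminus\{0\}$. But $\partial Q$ does not bound there, a contradiction. ∎

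We can now state the main theorem.

**Theorem 2.6** *Under Assumption 2.1 or Assumption 2.2, there is a constant $K$ such that*
$$0\le\phi(u)-\hat\phi(u)\le K\kappa\,\rho(u)\qquad\text{for all }u\in\mathbb R^{m+1}. \tag{6}$$
*One constant serves for all such data in a semialgebraic family. In particular, $C$ is convex if and only if $\kappa=0$. Under Assumption 2.1, $K$ depends only on $n$ and $m$, and $\kappa\le J$.*

To read (6) in terms of $(P_b)$, suppose that $d(b)$ is finite and take $u=(d(b),b)$. Then $\hat\phi(u)\le0$ by (3). Under Assumption 2.1, there is therefore a point $x$ with
$$f(x)\le d(b)+KJ\rho(u),\qquad g_i(x)\le b_i+KJ\rho(u),\quad i=1,\dots,m.$$

**Proof** We first show that $\kappa\le J$ under Assumption 2.1. Let $x$ be a solution at $u$. Testing (2) with $x+t\xi$ and with $x$, respectively, gives
$$\phi'(u;Dq(x)\xi)\le0\quad\text{for all }\xi\in\mathbb R^n,\qquad \phi'(u;q(x)-y(u))\le0. \tag{7}$$
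So $-\nabla\phi(u)\in\Lambda(u)$ wherever $\phi$ is differentiable. The solutions are locally bounded in $u$, so $\Lambda$ has a closed graph. Hence $G(u)\subseteq\operatorname{conv}\Lambda(u)$ for all $u$. For a unit vector $w$,
$$\phi^\circ(u;w)-\phi'(u;w)\le\phi^\circ(u;w)+\phi^\circ(u;-w)\le\operatorname{diam}G(u)\le J.$$

We turn to (6), whose first inequality is weak duality. From now on, regard $\psi_\lambda$ as a function on the $m$-dimensional space $\Pi$. Its Clarke subdifferential at $u$ is $\lambda-G(u)$, so $u$ is a *critical point* when $\lambda\in G(u)$.

Choose a semialgebraic map $s:\Pi\to X$ such that $s(u)$ is a solution at $u$. Apply Theorem 2.4 to $\phi|_\Pi$, and refine the partition so that $s$ is continuous on each piece $S$. Let $N_uS$ be the normal space of $S$ in $\Pi$, and put
$$M_S=\{(u,\lambda)\in S\times\mathcal A:\nabla(\psi_\lambda|_S)(u)=0\}.$$
The fibre of $M_S$ over $u$ is a translate of $N_uS$, so $\dim M_S=m$. By Theorem 2.4, this fibre contains $G(u)$.

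Let $Y\subseteq\mathcal A$ be the union of the relative boundaries of the convex sets $G(u)$, $u\in\Pi$. Under Assumption 2.1, add to $Y$ the zeros of $\det H$ in $\mathcal A$.

**Claim 2.1** *There is a constant $K_0$, uniform over a semialgebraic family of data, such that every ball in $\mathcal A$ of radius $\delta>K_0\kappa$ contains a nonempty open set on which $\operatorname{dist}(\cdot,Y)>\kappa$.*

For $u\in S$, the relative boundary of $G(u)$ is empty or has dimension less than $m-\dim S$. Under Assumption 2.1, $\det H$ does not vanish identically on $\mathcal A$. Thus $\dim Y<m$.

The definition of $Y$ does not involve the partition. It is a first-order formula in $\lambda$ and the parameters of the family; under Assumption 2.1, these parameters are the coefficients of $q$. Eliminate the quantifiers. For given data, let $P$ be the product of those polynomials in the resulting formula that do not vanish identically on $\mathcal A$. The degree of $P$ has a bound $k$ independent of the data. Off the zeros of $P$, membership in $Y$ is locally constant. As $Y$ has empty interior, $Y\subseteq\{P=0\}$.

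The unit sphere in the space of polynomials of degree at most $k$ is compact. So there is a $K_0$ such that each nonzero polynomial in this space is free of zeros on some ball of radius $1/K_0$ inside the unit ball. By translation and scaling, every ball of radius $\delta$ contains a ball of radius $\delta/K_0>\kappa$ that misses $Y$. The points near its centre have the required property.

**Claim 2.2** *For almost every $\lambda\in\mathcal A$ with $\operatorname{dist}(\lambda,Y)>\kappa$, the function $\psi_\lambda$ has finitely many critical points. Each of them has arbitrarily small open neighbourhoods $V$ that deformation retract, without increase of $\psi_\lambda$, onto a contractible set $Z$ on which $s$ is continuous.*

For $(u,\lambda)\in M_S$, let $r(u,\lambda)$ be the supremum of those $r\in[0,1]$ such that $t\mapsto\psi_\lambda(u+tw)$ is nondecreasing on $[0,r]$ for all unit vectors $w\in N_uS$. This is a semialgebraic function on $M_S$. For each $S$, discard the following values of $\lambda$:

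* those over which $M_S$ has an infinite fibre;
* those lying in a set $G(u)$ with $u\in S$ and $\dim G(u)<m-\dim S$;
* those for which $r$ is discontinuous at some point $(u,\lambda)\in M_S$.

Each of these sets has dimension less than $m$. For any remaining $\lambda$ the critical set is finite.

Let $u\in S$ be a critical point, and choose $\kappa'$ with $\kappa<\kappa'<\operatorname{dist}(\lambda,Y)$. The set $G(u)$ is a convex body in $\lambda+N_uS$. It contains $\lambda$, and its relative boundary lies in $Y$. So it contains $\lambda-\kappa'w$ for every unit vector $w\in N_uS$. By (5),
$$\psi_\lambda'(u;w)\ge\kappa'-\kappa>0\qquad\text{for all such }w. \tag{8}$$

We deduce that $r(u,\lambda)>0$. Otherwise there are arbitrarily small $w\in N_uS$ with $\psi_\lambda'(u+w;w)<0$. We can then select a semialgebraic curve $w(t)$ of such points with $\|w(t)\|=t$ for small $t>0$. As $t\downarrow0$, both $w(t)/t$ and $\dot w(t)$ converge to the same unit vector $\bar w\in N_uS$. Since $\psi_\lambda$ is Lipschitz, the right derivative of $\psi_\lambda(u+w(t))$ is at most $O(\|\dot w(t)-w(t)/t\|)=o(1)$. Integration gives $\psi'_\lambda(u;\bar w)\le0$, contrary to (8).

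For $u'\in S$ near $u$, put $\lambda'=\lambda-\nabla(\psi_\lambda|_S)(u')$. The point $(u',\lambda')$ lies in $M_S$ and is near $(u,\lambda)$. By continuity, $r(u',\lambda')$ is bounded away from zero. Also, $\psi_{\lambda'}-\psi_\lambda$ is constant on $u'+N_{u'}S$. Thus $\psi_\lambda$ is nondecreasing along all normal segments of a fixed short length that start from $S$ near $u$. Take for $Z$ a small open cell of $S$ around $u$, and for $V$ a thin normal tube over $Z$. Shrinking the normal segments proves the claim.

Call $\lambda$ *good* if $\operatorname{dist}(\lambda,Y)>\kappa$, the conclusion of Claim 2.2 holds, and $\lambda\notin\Delta\setminus\Delta_+$.

**Claim 2.3** *Let $\lambda$ be good. If $u^k\in\Pi$, the values $\psi_\lambda(u^k)$ are bounded, and $\operatorname{dist}(\lambda,G(u^k))\to0$, then $\{u^k\}$ is bounded.*

Such a sequence can exist only if $\lambda\in\Delta$, and hence $\lambda\in\Delta_+$. Put $x^k=s(u^k)$. Since $y(u^k)\ge q(x^k)$ and $\lambda^Ty(u^k)$ is bounded, it suffices to bound $x^k$. Under Assumption 2.2 this is immediate.

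Under Assumption 2.1, choose $\lambda^k\in G(u^k)$ with $\lambda^k\to\lambda$. By (5) and (7), $-\lambda^{kT}w\le\kappa\|\pi w\|$ for all $w$ in the range of $Dq(x^k)$. The Hahn–Banach theorem gives a vector $\eta^k$ such that $\eta^{kT}w=-\lambda^{kT}w$ on this range and $\eta^{kT}w\le\kappa\|\pi w\|$ for all $w$. Thus
$$\eta^k\in\Pi,\qquad\|\eta^k\|\le\kappa,\qquad(\lambda^k+\eta^k)^TDq(x^k)=0.$$
The last equation is a linear system for $x^k$ with matrix $H(\lambda^k+\eta^k)$. Because $\operatorname{dist}(\lambda,Y)>\kappa$, the points $\lambda^k+\eta^k$ eventually lie in a compact set on which $H$ is invertible. Hence $\{x^k\}$ is bounded.

**Claim 2.4** *If $\lambda$ is good, then $\Omega_a=\{u\in\Pi:\psi_\lambda(u)<a\}$ is acyclic for every $a$.*

Suppose that a cycle $z$ of $\Omega_a$ does not bound there. It does bound in $\Pi$, and chains have compact support. So there is a level $c\ge a$ such that $z$ does not bound in $\Omega_c$ but bounds in $\Omega_{c+\epsilon}$ for all $\epsilon>0$.

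Choose disjoint neighbourhoods $V_j$ of the critical points, with retracts $Z_j$, as in Claim 2.2. Choose $\gamma>0$ such that $V=\bigcup_jV_j$ contains all points within $2\gamma$ of a critical point. Let $D$ be the closed set of points that satisfy $c\le\psi_\lambda\le c+1$ and lie at distance at least $\gamma$ from every critical point.

By Claim 2.3 and the closedness of the graph of $G$, there is a $\sigma>0$ with $\operatorname{dist}(\lambda,G(u))>\sigma$ on $D$. So each $u\in D$ has a unit direction $w\in\Pi$ with $\psi_\lambda^\circ(\cdot\,;w)<-\sigma$ near $u$. A partition of unity yields a locally Lipschitz vector field $W$ on $\Pi$ such that
$$\|W\|\le1,\qquad\psi_\lambda^\circ(u;W(u))\le0\ \text{ on }\Pi,\qquad\psi_\lambda^\circ(u;W(u))\le-\sigma\ \text{ on }D.$$
Its flow does not increase $\psi_\lambda$. Let $\epsilon=\min\{1,\sigma\gamma\}$. A trajectory starting in $\Omega_{c+\epsilon}$ cannot stay in $D$ for time $\gamma$, so at time $\gamma$ it lies in $\Omega_c\cup V$. Therefore $z$ bounds in $\Omega_c\cup V$.

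Subdivide a bounding chain into pieces lying in $\Omega_c$ or in a single $V_j$. This shows that $z$ is homologous in $\Omega_c$ to a sum of cycles $z_j$ of $V_j\cap\Omega_c$. After the deformations of Claim 2.2, we may assume that $z_j$ lies in $Z_j\cap\Omega_c$. If there is no critical point, the sum is empty and we already have a contradiction. Otherwise $\lambda\in\Delta_+$, and $\lambda$ is tight by Lemma 2.3(a) or by Assumption 2.2.

Now lift $z_j$ by $s$, which is continuous on $Z_j$. Since $q(s(u))\le y(u)$, the cycle $s(z_j)$ lies in $X(\lambda,c)$. It bounds in $X$, because $Z_j$ is contractible. By tightness, $q(s(z_j))$ bounds in $C(\lambda,c)$. For $u\in\Omega_c$, the segment from $q(s(u))$ to $y(u)$ lies in $C(\lambda,c)$, so $y(z_j)$ also bounds there. Finally, $\pi$ maps $C(\lambda,c)$ into $\Omega_c$, and $\pi y(u)=u$. Hence each $z_j$ bounds in $\Omega_c$, and so does $z$. This contradiction proves the claim.

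To finish, let $\delta>K_0\kappa$. By Claims 2.1 and 2.2, every ball of radius $\delta$ in $\mathcal A$ contains a good point. All terms of (6) are invariant under translation along $\mathbf 1$, so let $u\in\Pi$. Define
$$\chi(w)=\psi_{\lambda^0}(u+w)+\beta+\alpha\|u\|,\qquad w\in\Pi.$$
By (4), $\chi(w)\ge\alpha\|w\|$ and $\chi(0)\le2\alpha\rho(u)$. For $\nu\in\Pi$ and $\lambda=\lambda^0-\nu$,
$$\chi(w)-\nu^Tw-\chi(0)=\psi_\lambda(u+w)-\psi_\lambda(u).$$
So Claim 2.4 verifies the hypothesis of Lemma 2.5. Moreover, $\inf\psi_\lambda=\inf_{y\in C}\lambda^Ty$. This equals $\inf_X\lambda^Tq$ for $\lambda\in\Delta$, and $-\infty$ otherwise. Hence
$$\phi(u)-\hat\phi(u)=\chi(0)-\sup_\nu\inf_w\{\chi(w)-\nu^Tw\}\le6m\delta\rho(u).$$
Letting $\delta\downarrow K_0\kappa$ gives (6) with $K=6mK_0$.

If $\kappa=0$, then $\phi=\hat\phi$ is convex, and so is $C$. Conversely, if $C$ is convex, then $\phi$ is convex and therefore regular. ∎

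We next apply Theorem 2.6 to the $p$-th power Lagrangians. For a ball $U$ put
$$\omega_U(r)=\sup\Big\{\phi\Big(\frac{u+u'}2\Big)-\frac{\phi(u)+\phi(u')}2:\ u,u'\in U,\ \|u-u'\|\le r\Big\}.$$
The expression in braces is at most $\eta$ exactly when $\frac12(y(u)+y(u'))+\eta\mathbf 1\in C$.

**Lemma 2.7** *If $\liminf_{r\downarrow0}\omega_U(r)/r=0$, then $\phi$ is Clarke regular at the centre $\bar u$ of $U$.*

**Proof** The function $\omega_U$ is nonnegative and semialgebraic, so $\omega_U(r)=O(r^{1+a})$ for some $a>0$. Fix a unit vector $w$, and put $R_t(u)=(\phi(u+tw)-\phi(u))/t$. For $u$ near $\bar u$ and small $t$,
$$R_t(u)\le R_{2t}(u)+\omega_U(2t)/t.$$
Fix a small $r$, and double $t<r$ until it lies in $[r,2r]$. The error terms sum to $O(r^a)$. Letting $u\to\bar u$ and $t\downarrow0$ gives
$$\phi^\circ(\bar u;w)\le\sup_{r\le t\le2r}R_t(\bar u)+O(r^a).$$
The right side tends to $\phi'(\bar u;w)$ as $r\downarrow0$. ∎

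Fix $j\in\{1,2\}$, and let $d_p(b)=\sup_{\mu\ge0}\inf_{x\in X}L_j(x,\mu,p)$. For $j=1$, apply the inverse of $\theta_0^p$ to this value, so that it is expressed in the units of $f$. For $p\ge1$, convexity gives
$$\theta_i(t)^p-\theta_i(a)^p\ge(\theta_i^p)'(a)(t-a). \tag{9}$$
Rescaling the multipliers accordingly shows that $d\le d_p\le v$. For a set $B$ of right-hand sides, define the worst gap
$$\epsilon_p(B)=\inf\{\epsilon\ge0:v\le d_p+\epsilon\ \text{ on }B\}.$$

**Theorem 2.8** *Under Assumption 2.1, the following statements are equivalent.*

(a) *$v(b)=d(b)$ for all $b\in\mathbb R^m$.*

(b) *$C$ is Clarke regular, that is, $\kappa=0$.*

(c) *$\liminf_{p\to\infty}p\,\epsilon_p(B)=0$ for every bounded set $B$.*

(d) *Every boundary point of $C$ has an open neighbourhood $O$ and a $C^2$ diffeomorphism $T$ from $O$ onto an open set such that $T(C\cap O)$ is convex.*

*If the $g_i$ are convex, it suffices in (c) to consider bounded sets of strictly feasible right-hand sides.*

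**Proof** If (a) holds, then $C$ is convex and $d_p=v$ for $p\ge1$, so (b), (c) and (d) hold. If (b) holds, then $\phi=\hat\phi$ by Theorem 2.6. For $t<v(b)$ we get $\hat\phi(t,b)>0$, and (3) yields (a).

Assume (d). For $y,y'\in C$ near a boundary point, $C$ contains
$$T^{-1}\big(\tfrac12(Ty+Ty')\big)=\tfrac12(y+y')+O(\|y-y'\|^2).$$
So every point is the centre of a ball $U$ with $\omega_U(r)=O(r^2)$, and Lemma 2.7 gives (b).

Assume (c). Fix a ball $U$ and a number $\gamma\in(0,1]$. Let $u,u'\in U$ with $\|u-u'\|\le\gamma/p$, and put $y=y(u)$ and $y'=y(u')$. Then $\|y-y'\|=O(\gamma/p)$. The inequalities $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$ give a constant $K_1>0$, independent of $\gamma,p,u,u'$, such that for large $p$ the point
$$z=(z_0,b)=\tfrac12(y+y')+K_1\gamma^2p^{-1}\mathbf 1$$
satisfies
$$\tfrac12\big[\theta_i(y_i)^p+\theta_i(y_i')^p\big]\le\theta_i(z_i)^p,\qquad i=0,\dots,m. \tag{10}$$
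These vectors $b$ lie in a bounded set $B$ independent of $\gamma$ and $p$. They are strictly feasible if the $g_i$ are convex.

Average $L_j(\cdot,\mu,p)$ over a solution at $u$ and a solution at $u'$. By (10), this gives $d_p(b)\le z_0$. Hence $v(b)\le z_0+\epsilon_p(B)$, and so
$$\omega_U(\gamma/p)\le K_1\gamma^2/p+\epsilon_p(B).$$
Thus $\liminf_{r\downarrow0}\omega_U(r)/r\le K_1\gamma$. Since $\gamma$ is arbitrary, Lemma 2.7 gives (b). ∎

So one classical gap produces a bounded set $B$ and a constant $c>0$ with $\epsilon_p(B)\ge c/p$ for all large $p$. In particular, no threshold exponent of the kind obtained in [15,19] can be valid throughout $B$.

For homogeneous data, $C$ is a cone, and regularity at its vertex is convexity itself. The next theorem shows that the vertex and all other right-hand sides outside the positive orthant can then be ignored.

**Theorem 2.9** *Let $X=\mathbb R^n$, let $f$ be a quadratic form, and let the $g_i$ be positive definite quadratic forms. Use $L_2$ with $\theta_i(t)=t$. The following statements are equivalent.*

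(a) *The classical Lagrangian has a global saddle point for every $b>0$.*

(b) *$v$ is Clarke regular at every $b>0$.*

(c) *$\liminf_{p\to\infty}p\,\epsilon_p(B)=0$ for every compact set $B$ of positive vectors.*

**Proof** All three statements hold if $f\ge0$, so assume that $f$ takes a negative value. On the positive orthant, $v$ is then negative, nonincreasing and positively homogeneous, and therefore locally Lipschitz. Clearly (a) implies (b) and (c).

By Lemma 2.3(b), the map $g$ on the set $\{f=-1\}$ satisfies Assumption 2.2. Its extended image is
$$\tilde C=\{b>0:v(b)\le-1\}.$$
The corresponding function $\tilde\phi$ from (2) satisfies
$$v(u+\tilde\phi(u)\mathbf 1)=-1. \tag{11}$$
If $\tilde\phi$ is regular, then $\tilde C$ is convex by Theorem 2.6; for $m=1$ it is simply a half-line. By homogeneity, $v$ is then convex on the positive orthant. If $-\mu$ is a subgradient at $b$, then $\mu\ge0$ and
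$$f(x)\ge v(g(x))\ge v(b)-\mu^T(g(x)-b)\qquad\text{for }x\neq0.$$
By continuity the outer inequality also holds at $x=0$, which gives (a). It remains to derive the regularity of $\tilde\phi$ from (b) and from (c).

Assume (b), and let $b=u+\tilde\phi(u)\mathbf 1$. By (11), $v'(b;w+\tilde\phi'(u;w)\mathbf 1)=0$. By monotonicity and homogeneity, $v'(b;\mathbf 1)<0$. Regularity and sublinearity then give $v^\circ(b;w+t\mathbf 1)<0$ for every $t>\tilde\phi'(u;w)$. Hence $\tilde\phi(u'+\sigma w)\le\tilde\phi(u')+\sigma t$ for $u'$ near $u$ and small $\sigma>0$. Thus $\tilde\phi^\circ(u;w)\le t$, and $\tilde\phi$ is regular at $u$.

Assume (c). Repeat the argument leading to (10) with two boundary points of $\tilde C$. The resulting vectors $b$ lie in a compact set $B$ of positive vectors, and $d_p(b)\le-1$. When $\epsilon_p(B)\le\frac12$, homogeneity gives $b/(1-\epsilon_p(B))\in\tilde C$. For $\tilde\phi$ we obtain
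$$\omega_U(\gamma/p)\le K_1\gamma^2/p+O(\epsilon_p(B)),$$
and Lemma 2.7 applies as before. ∎

We close this section by returning to the hypothesis of a common multiplier.

**Corollary 2.10** *Let $X=\mathbb R^n$, let $f$ be quadratic, and let the $g_i$ be strictly convex quadratic functions. Suppose that one of the following holds:*

(A) *$\operatorname{rank}Dq(x)\ge m$ for all $x$;*

(B) *the data are as in Theorem 2.9, and for every $b>0$ each global solution has just one Lagrange multiplier.*

*Then the following statements, each required for all strictly feasible $b$, are equivalent.*

(i) *The global solutions of $(P_b)$ share a Lagrange multiplier.*

(ii) *$L_2$ has a global saddle point for some $p\ge1$, which may depend on $b$.*

(iii) *The classical Lagrangian has a global saddle point.*

**Proof** By (9), (iii) implies (ii). If $\mu$ is a saddle multiplier of $L_2$, then every global solution minimizes $L_2(\cdot,\mu,p)$ and satisfies complementarity. So the numbers $\mu_i(\theta_i^p)'(b_i)$ form a common multiplier, and (ii) implies (i). Now assume (i).

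**Case A** Each solution has at most one normalized Fritz John multiplier. Let $y(u)=(t,b)$. If $b$ is not strictly feasible, strict convexity leaves only one feasible point, so $\Lambda(u)$ is a singleton.

If $b$ is strictly feasible, then $t=v(b)$. Otherwise, moving a global solution slightly towards a strictly feasible point would give a point $x$ with $q(x)<y(u)$. So the solutions at $u$ are the global solutions of $(P_b)$, and $\Lambda(u)$ is a singleton by (i).

Thus $J=0$, and $v=d$ by Theorems 2.6 and 2.8. The convex function $v$ has a subgradient at each strictly feasible $b$, which gives (iii).

**Case B** Wherever $v$ is differentiable, $-\nabla v(b)$ is a multiplier of each global solution $x^*$. Indeed, $x^*$ minimizes $f(x)-v(b+g(x)-g(x^*))$, and tightening an inactive constraint slightly does not change $v$. Passing to limits, every limiting gradient of $-v$ at $b>0$ is a multiplier of some global solution of $(P_b)$. By (i) and (B), there is only one such vector. So the Clarke subdifferential of $v$ is a singleton, $v$ is regular, and Theorem 2.9 gives (iii). ∎

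Condition (A) holds for almost all data when $n\ge2m-1$. In that case the $(m+1)\times n$ matrices of rank less than $m$ have codimension $2(n-m+1)>n$, and the linear coefficients of $q$ translate $Dq$ freely.

## 3. Illustrative examples

The first example shows that the linear dependence on $\kappa$ in (6) is optimal, and that the nondegeneracy condition in Corollary 2.10 cannot be dropped. The second shows that regularity does not imply convexity without the quadratic structure or tightness.

**Example 3.1** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $x=(\xi,t)$. Let $\zeta$ be a primitive cube root of unity, and let $0<\epsilon<\frac15$. Consider
$$\min\ -|\xi|^2-(1-\epsilon)t^2\quad\text{s.t. }\ |\xi|^2+t^2+\tfrac12\operatorname{Re}(\zeta^k\xi^2)\le b_k,\quad k=1,2,3.$$
Write $b_k=\bar b+\frac12\operatorname{Re}(\zeta^kz)$, where $\bar b=\frac13\sum_kb_k$ and $z=\frac43\sum_k\zeta^{-k}b_k$. The function $N(b)=(1-\epsilon)\bar b+\epsilon|z|$ is strictly increasing in each $b_k$, and $f=-N\circ g$. The range of $g$ is the cone $\mathcal K=\{b:|z|\le\bar b\}$. On this cone,
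$$v(b)=-(1-\epsilon)\bar b-\epsilon|z|,\qquad d(b)=-\bar b.$$
For the second formula, the multiplier $(\frac13,\frac13,\frac13)$ gives $d\ge-\bar b$. Convexity of $d$ gives the reverse inequality, because $v=-\bar b$ on the boundary of $\mathcal K$.

For $b>0$ outside $\mathcal K$, maximize the mean of $b'$ over the points $b'\in\mathcal K$ with $b'\le b$. This convex problem has its solution on the boundary of $\mathcal K$. Its multiplier is therefore a classical saddle multiplier for $(P_b)$. For $b\in\mathcal K$, the global solutions differ only by sign changes of $\xi$ and $t$, which preserve the data.

Thus the global solutions share a multiplier for every $b>0$, and yet the gap at $b=\mathbf 1$ equals $\epsilon$. Condition (B) fails there, since the three constraint gradients coincide at each of the solutions $(0,\pm1)$.

We also have $v=\max\{d,-N\}$ on the positive orthant, so $v$ is regular off the ray $z=0$. For the function $\tilde\phi$ of Theorem 2.9 and small $u\perp\mathbf 1$,
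$$\tilde\phi(u)=\frac{1-\epsilon\sqrt{8/3}\,\|u\|}{1-\epsilon}.$$
Hence $\kappa=2\sqrt{8/3}\,\epsilon/(1-\epsilon)$. The dual value in (2) at $u=0$ is $1$, so the gap in (6) is $\epsilon/(1-\epsilon)$. The factor $\rho(0)$ stays bounded as $\epsilon\downarrow0$. So $\kappa$ cannot be replaced in (6) by any quantity that is $o(\kappa)$.

**Example 3.2** Let $f(x)=-x^4$, $g_1(x)=x^2$ and $X=\mathbb R$. Then $v(b)=-b^2$ for $b>0$. With $\theta_1(t)=t$, $p=2$ and $\mu=1$, the Lagrangian $L_2$ has a global saddle point for every $b>0$, whereas $d\equiv-\infty$. So Theorem 2.9 does not extend to quartic objectives.

Next let $f(x)=-x^2$, $g_1(x)=x$ and $X=[1,2]$. Then $v(b)=-\min\{b,2\}^2$ for $b\ge1$. The set $C$ is nonconvex, but the substitution $b\mapsto b^2$ makes it convex. Tightness fails, because some sets $C(\lambda,c)$ are disconnected. So Theorem 2.8 does not extend to problems in which a box is kept in $X$ and not dualized.

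## 4. Conclusions

For quadratic programs on $\mathbb R^n$ with a positive definite nonnegative combination of the Hessians, the discrepancy between the multipliers of tied solutions, taken over all right-hand sides, bounds the classical duality gap. Clarke regularity of the extended image is necessary and sufficient for exact classical duality at all right-hand sides. In this class, a power transformation can close the gap for particular right-hand sides. A fixed power closes it for all of them only when there was no gap to begin with.

Two questions remain open. Our constant $K(n,m)$ comes from quantifier elimination, and we do not know whether it can be taken independent of $n$. We also do not know whether (ii) implies (iii) in Corollary 2.10 without a nondegeneracy condition. Theorems 2.8 and 2.9 give this implication when the threshold exponent is bounded on the sets $B$ specified there.
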